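# The Range of Constraint Reactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the theory of learning from constraints of Gnecco, Gori, Melacci, and Sanguineti, a supervised example acts through the plain kernel when the hard constraints are linear with constant coefficients. We determine how much of this locality survives under arbitrary convex constraints on the values of the tasks. For the Matérn operator $(1-\Delta)^k$ on $\mathbb R^d$, with an integer $k\ge2$, $k>d/2$, the largest effect of a unit change of one label at distance at least $r$ is, up to constant factors,

$$\Big((1+r)^{-(d-1)/2}e^{-r}\Big)^{\sin(\pi/2k)} .$$

The same law holds for the constraint reaction. The lower bound is attained by one smooth linear constraint on two tasks, which depends on $r$. For every finite-order rotationally-symmetric operator of that theory we find the exact exponential rate. Two examples show that no uniform decay remains if convexity is dropped, or if the Gaussian kernel is used.

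## 1 Introduction

A holonomic constraint restricts the values of the tasks at each point separately. One may therefore expect it to preserve the locality of a kernel machine, so that a wrong label does little harm beyond the reach of the kernel.

Gnecco, Gori, Melacci, and Sanguineti [5, 6] represent the solution of a constrained learning problem as the convolution of the plain kernel $g$ with a *constraint reaction*. For hard constraints $Af(x)=b(x)$ with a constant matrix $A$, they compute the reaction in closed form [5, Section 4.2 and Appendix 3]. With a single example at $a$, a change of its label changes the reaction only at $a$, and changes the solution by a multiple of $g(\cdot-a)$.

We ask how far this conclusion extends to general constraints. Table 1 gives the answers. The main one is in row *ii*, where the upper and lower bounds agree up to a constant factor.

**Table 1** Worst-case influence of one label at a large distance $r$.

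| | Regularization | Environment | Influence |
|---|---|---|---|
| *i* | $(1-\Delta)^k$ | constant linear constraints, no other examples [5] | order $r^{k-(d+1)/2}e^{-r}$ |
| *ii* | $(1-\Delta)^k$, $k\ge2$ | all convex constraints (Theorem 2) | order $(r^{-(d-1)/2}e^{-r})^{\sin(\pi/2k)}$ |
| *iii* | $\ell(-\Delta)$ | all convex constraints (Theorem 1) | exponential rate set by the zeros of $\operatorname{Re}\ell(\zeta^2)$ |
| *iv* | $\ell(-\Delta)$ | one smooth nonconvex constraint (Section 4.2) | no decay |
| *v* | Gaussian kernel | one analytic linear constraint (Section 4.3) | no decay |

Exponential localization is known for kernel interpolation on well-distributed points [7, 11] and for the sensitivity of graph-structured programs [13]. Those results do not identify an optimal rate over all constraints. For second-order operators, Kato's inequality shows that confining the values to a smooth field of subspaces cannot enlarge the Green's function [9]. Row *ii* gives the sharp replacement for this principle at higher order. The decay results for higher-order operators in [8] mostly concern potentials that vanish at infinity.

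Our upper bounds use the exponential weights of Combes and Thomas [3] and Agmon [1]. The role of the real part of the conjugated symbol at higher order appears in Barbatis and Davies [2], and weighted positivity of higher-order operators is a method of Maz'ya [10]. The upper bound in Theorem 1 is a direct application of these ideas. We also borrow the use of complex powers of a ratio of two positive solutions from the second-order theory of Devyver, Fraas, and Pinchover [4]. To our knowledge, the attainment of the rate by a holonomic constraint, the inequality at the critical rate, and the exact power of $r$ are new.

Section 2 sets up the problem and gives the two decay theorems. Section 3 treats the reaction, Section 4 contains three case studies, and Section 5 discusses the results. The longer proofs are in three appendices.

## 2 Learning from Convex Constraints and Its Decay Theorems

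Let $k>d/2$ be an integer. We use the rotationally-symmetric operators of [5], with unit task weights:

$$L=\ell(-\Delta),\qquad \ell(s)=\sum_{j=0}^k\rho_js^j,\qquad \rho_j\ge0,\quad\rho_0,\rho_k>0 .$$

The ambient space is $\mathscr F=W^{k,2}(\mathbb R^d,\mathbb R^n)$, with inner product $(f,w)_L=\langle Lf,w\rangle$. The Green's function $g$ of $L$ is the reproducing kernel of each component. We write $\|\cdot\|$ for the $L^2$ norm, $c,C$ for positive constants, and $\asymp$ for equality up to constant factors.

A *convex environment* consists of:

- hard constraints $f(x)\in\mathscr C(x)$ for all $x$, where each $\mathscr C(x)\subseteq\mathbb R^n$ is closed and convex;
- a penalty $\int\psi(x,f(x))\,d\nu(x)$, where $\nu$ is a $\sigma$-finite positive Borel measure and $\psi\ge0$ is finite, Borel, and convex in its second argument.

Let $J(f)$ be the penalty if the hard constraints hold, and $+\infty$ otherwise. We assume $J\not\equiv+\infty$. This covers convex constraints that are hard or soft, unilateral or bilateral, holonomic or point-wise, including any number of supervised examples.

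We add one distinguished example $(a,y)$, and let $f^y$ minimize

$$\tfrac12\|f\|_L^2+J(f)+\tfrac12|f(a)-y|^2 . \tag{1}$$

The functional $J$ is convex, and it is lower semicontinuous by Fatou's lemma. Hence $f^y$ exists and is unique. The *worst-case influence* is

$$\mathscr I(r):=\sup\frac{|f^y(b)-f^{\tilde y}(b)|}{|y-\tilde y|},$$

where the supremum runs over all $n$, all convex environments, all $y\neq\tilde y$, and all $a,b$ with $|a-b|\ge r$.

The environment enters the upper bounds only through the next lemma.

**Lemma 1.** *Let $w=f^y-f^{\tilde y}$, and let $\theta\ge0$ be smooth and bounded, with bounded derivatives. Then*

$$(w,\theta w)_L\le\tfrac14\theta(a)|y-\tilde y|^2 . \tag{2}$$

*Proof.* For small $t>0$, the functions $f^y-t\theta w$ and $f^{\tilde y}+t\theta w$ are pointwise convex combinations of $f^y$ and $f^{\tilde y}$ with complementary weights. So the sum of their values of $J$ is at most $J(f^y)+J(f^{\tilde y})$. Use them as competitors in the two problems, add the inequalities, divide by $t$, and let $t\to0$. This gives

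$$(w,\theta w)_L\le\theta(a)\big((y-\tilde y)\cdot w(a)-|w(a)|^2\big),$$

which implies (2). □

The lower bounds in both theorems use the single hard constraint

$$\forall x\in\mathbb R^d:\quad f_1(x)\sin\vartheta(x)+f_2(x)\cos\vartheta(x)=0, \tag{3}$$

where $\vartheta$ has bounded derivatives of every positive order. Its gradient with respect to $f$ is a unit vector, so the Jacobian condition of [5] holds everywhere.

Identify $\mathbb R^2$ with $\mathbb C$. The feasible functions are $f=e^{-i\vartheta}u$ with $u\in W^{k,2}(\mathbb R^d)$ real, and

$$\|f\|_L^2=\langle L_\vartheta u,u\rangle,\qquad L_\vartheta u:=\operatorname{Re}\big(e^{i\vartheta}L(e^{-i\vartheta}u)\big).$$

Let $K$ be the reproducing kernel of this norm on $u$. Then $K(a,a)\le g(0)$, and for the unit label $y=e^{-i\vartheta(a)}$,

$$f^0=0,\qquad f^y=e^{-i\vartheta}\frac{K(\cdot,a)}{1+K(a,a)} . \tag{4}$$

For a large parameter $R\ge2$, we also use the smoothed distances

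$$t_a(x):=(R^2+|x-a|^2)^{1/2},\qquad t_b(x):=(R^2+|x-b|^2)^{1/2}.$$

### 2.1 The Exponential Rate

The decay of the plain kernel is governed by the complex zeros of $\ell(\zeta^2)$. Under constraints, the zeros of its real part take over. Put

$$\kappa_*:=\min\{|\operatorname{Im}\zeta|:\ \zeta\in\mathbb C,\ \operatorname{Re}\ell(\zeta^2)=0\}.$$

The minimum exists and is positive, because $\operatorname{Re}\ell(\zeta^2)$ is positive on $\mathbb R$ and is asymptotic to $\rho_k|\zeta|^{2k}$ in every horizontal strip.

**Theorem 1.** (EXACT EXPONENTIAL RATE FOR CONVEX ENVIRONMENTS).

*(i) For every $0<\eta<\kappa_*$, one has $\mathscr I(r)=O(e^{-\eta r})$.*

*(ii) This fails for every $\eta>\kappa_*$, already for one fixed constraint (3) with $\vartheta$ linear.*

*Proof.* (i) Let $\varphi=\eta(t_a-t_b)/2$, so that $|\nabla\varphi|\le\eta$. Up to an error $O(R^{-1})(1+|\xi|^2)^k$, the symbol of $e^\varphi Le^{-\varphi}$ is $\ell(\zeta^2)$, where $\zeta^2=(\xi+i\nabla\varphi)\cdot(\xi+i\nabla\varphi)$. We have

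$$2(\operatorname{Im}\zeta)^2=|\zeta^2|-\operatorname{Re}\zeta^2\le2\eta^2,\qquad|\zeta|^2\ge|\xi|^2-\eta^2 .$$

Hence $\operatorname{Re}\ell(\zeta^2)\ge c(1+|\xi|^2)^k$. For a fixed large $R$, Lemma 2 in Appendix 1 gives $(w,e^{2\varphi}w)_L\ge c\|e^\varphi w\|^2_{W^{k,2}}$. The claim follows from (2), the Sobolev embedding, and $\varphi(b)-\varphi(a)\ge\eta(|a-b|-R)$.

(ii) Choose a real $\tau_*$ with $\operatorname{Re}\ell((\tau_*+i\kappa_*)^2)=0$, and let $\vartheta(x)=\tau_*x_1$. Then $K$ is translation invariant, with Fourier transform $1/S$, where

$$S(\xi)=\tfrac12\ell(|\xi+\tau_*\mathbf e_1|^2)+\tfrac12\ell(|\xi-\tau_*\mathbf e_1|^2).$$

Suppose that $K(x,0)=O(e^{-\eta|x|})$ with $\eta>\kappa_*$. Then $1/S(\zeta\mathbf e_1)$ extends holomorphically to $|\operatorname{Im}\zeta|<\eta$. But the polynomial $S(\zeta\mathbf e_1)$ vanishes at $\zeta=i\kappa_*$, a contradiction. By (4), this proves (ii). □

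For $d=2$ and $\tau_*\ne0$, the constraint in (ii) is the optical-flow constraint of [5, Table 1] for the static brightness $e^{-\tau_*x_2}\cos\tau_*x_1$.

### 2.2 The Exact Order for Matérn Kernels

Now let $L=(1-\Delta)^k$ with $k\ge2$, and put

$$\alpha:=\frac\pi{2k},\qquad\kappa:=\sin\alpha,\qquad\tau:=\cos\alpha,\qquad E(r):=\Big((1+r)^{-(d-1)/2}e^{-r}\Big)^\kappa .$$

**Theorem 2.** (TWO-SIDED BOUND FOR CONVEX ENVIRONMENTS). *Let $k\ge2$ and $k>d/2$. There are $c,C>0$, depending only on $d$ and $k$, such that the following hold.*

*(i) For every convex environment and all $a,b,y,\tilde y$,*

$$\|f^y-f^{\tilde y}\|_{W^{k,2}(B(b,1))}\le C\,E(|a-b|)\,|y-\tilde y| .$$

*(ii) For every $r\ge0$ there are a constraint (3), points $a,b$ with $|a-b|\ge r$, and a unit label $y$, such that*

$$|f^y(b)-f^0(b)|\ge c\,E(r).$$

*Each derivative of $\vartheta$ of positive order is bounded uniformly in $r$.*

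*Consequently $\mathscr I(r)\asymp E(r)$.*

*Proof.* Item (i) is proved in Appendix 2 and item (ii) in Appendix 3. The last assertion follows from them by the Sobolev embedding. □

Both proofs use the same function $q$. Roughly, $2q$ is the logarithm of the ratio of two Green's functions of $1-\Delta$, with poles near $b$ and $a$. The upper bound takes $\theta=e^{2\kappa q}$ in (2), and the lower bound takes $\vartheta=\tau q$ in (3).

## 3 The Range of the Reaction

As in [5], the overall reaction is $\omega^y:=Lf^y$. It need not be a function, so we measure it by duality.

**Definition 1.** The *local size* of a reaction $\omega$ at $x$ is

$$[\omega]_x:=\sup\{\langle\omega,v\rangle:\ v\in C_0^\infty(B(x,1),\mathbb R^n),\ \|v\|_L\le1\}.$$

We define $\mathscr R(r)$ like $\mathscr I(r)$, with $[\omega^y-\omega^{\tilde y}]_b$ in the numerator.

**Proposition 1.** *Under the assumptions of Theorem 2, $\mathscr R(r)\asymp E(r)$. The lower bound is attained by constraints of the form (3).*

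*Proof.* Integration by parts gives $[Lw]_x\le C\|w\|_{W^{k,2}(B(x,1))}$. So Theorem 2 (i) gives the upper bound.

For the lower bound, apply Theorem 2 (ii) with $r+r_1$ in place of $r$, where $r_1$ is a constant chosen below. Put $w=f^y$. Then $|w(b)|\ge cE(r+r_1)\ge cE(|a-b|)$.

Take a partition of unity made of lattice translates $\chi_j\in C_0^\infty(B(x_j,1))$ of one function. The Matérn kernel lies in $W^{k,2}$, and at infinity it and its derivatives decay like $e^{-|x|}$ times a power. Thus $\|\chi_jg(b-\cdot)\|_L\le Ce^{-0.9|x_j-b|}$. The reproducing property gives

$$|w(b)|\le C\sum_j[Lw]_{x_j}\,e^{-0.9|x_j-b|}.$$

Since $\kappa<0.8$, the upper bound gives $[Lw]_{x_j}\le CE(|a-b|)e^{0.8|x_j-b|}$. For $r_1$ large, the terms with $|x_j-b|>r_1$ therefore contribute at most $|w(b)|/2$. The number of remaining terms is bounded, so one of them has $[Lw]_{x_j}\ge cE(r)$. For this term, $|x_j-a|\ge r$. □

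## 4 Case Studies

### 4.1 One Task with Supervised Examples

The lower bounds above use two tasks. On the line, ordinary interpolation with one task has nearly the same exponential rate. The argument uses the classical symbol of cardinal interpolation [12].

**Proposition 2.** *Let $d=n=1$ and $L=(1-\Delta)^k$, with $k$ large. There is a lattice $\Lambda$ such that, under the hard constraints $f|_\Lambda=0$, the influence is not $O(e^{-\eta|a-b|})$ for any $\eta>\kappa+4^{-k}$.*

*Proof.* Let $\beta=\alpha+4^{-k}$, $\lambda=\cos\beta$, and $\Lambda=(\pi/\lambda)\mathbb Z$. Formula (4) holds with $\vartheta=0$ and with $K$ the kernel of the feasible subspace. By Poisson summation, $K(\cdot,a)$ has Fourier transform

$$\frac{e^{-ia\xi}-B_a(\xi)/B_0(\xi)}{(1+\xi^2)^k},\qquad B_a(\xi):=\sum_{m\in\mathbb Z}\frac{e^{-ia(\xi+2m\lambda)}}{(1+(\xi+2m\lambda)^2)^k}.$$

If the claim failed, every $B_a/B_0$ would be holomorphic in a strip $|\operatorname{Im}\xi|<\eta$ with $\sin\beta<\eta<1$. By uniqueness of Fourier series in $a$, the functions $B_a$ have no common zero. So $B_0$ would have no zero in the strip.

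However,

$$B_0(\lambda+is)=2\operatorname{Re}\sum_{m\ge0}\big(1+((2m+1)\lambda+is)^2\big)^{-k}$$

is real, and it is positive at $s=0$. At $s=\sin\beta$, the term $m=0$ has real part $-(2\lambda)^{-k}\sin(k4^{-k})$. The other terms have total modulus at most

$$\sum_{m\ge1}\big(\lambda^2(1+(2m+1)^2)\big)^{-k}\le C(2\lambda)^{-k}(5\lambda)^{-k}.$$

For large $k$ it follows that $B_0(\lambda+i\sin\beta)<0$. So $B_0$ has a zero in the strip. □

### 4.2 A Nonconvex Constraint

Smoothness and the Jacobian condition cannot replace convexity.

**Proposition 3.** *Let $L$ be as in Section 2, and let $a,b\in\mathbb R^d$. There is one smooth hard bilateral constraint on two tasks, satisfying the Jacobian condition, with the following property. For $0<\varepsilon\le1$, every global minimizer of (1) with $y=(\pm\varepsilon,0)$ satisfies $\pm f_1(b)\ge1/2$.*

*Proof.* Let $\chi\in C_0^\infty$ equal $1$ on the segment $[a,b]$, and impose $f_2=N\chi(x)(1-f_1^2)$. The feasible set is weakly closed, so minimizers exist.

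A competitor with $f_1=1$ on the support of $\chi$ and $f_2=0$ bounds the minimum independently of $N$ and $\varepsilon$. Hence every minimizer has $|1-f_1^2|\le C/N$ on $[a,b]$. For $N$ large, $f_1$ has constant sign there and $|f_1|\ge1/2$. The change $f_1\mapsto-f_1$ preserves both the constraint and the norm, so this sign is the sign of the label. □

### 4.3 The Gaussian Kernel

The theory in [5] is also applied to the infinite-order operator with kernel $g(x)=e^{-|x|^2/2}$. Although this kernel decays faster than any exponential, a linear constraint can remove its locality entirely.

**Proposition 4.** *Let the norm in (1) be that of the Gaussian kernel, and let $a\ne b$. There is a real-analytic function $A$ on $\mathbb R^d$ such that, under the hard constraint $f_2=A(x)f_1$, the label $y=(1,0)$ gives $|f^y(b)-f^0(b)|\ge1/3$.*

*Proof.* We use two known facts.

- The Gaussian space consists of the functions $e^{-|x|^2/2}F(x)$, where $F$ is entire on $\mathbb C^d$, real on $\mathbb R^d$, and $\int_{\mathbb C^d}|F|^2e^{-|z|^2}<\infty$ [14].
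- The Weierstrass function $\sigma_\Lambda$ of $\Lambda=\sqrt\pi(\mathbb Z+i\mathbb Z)$ is real on $\mathbb R$ and satisfies $|\sigma_\Lambda(z)|\asymp e^{|z|^2/2}\operatorname{dist}(z,\Lambda)$ [15, Chapter 1].

The use of $\sigma_\Lambda$ to produce one-dimensional subspaces also comes from [15]. Put $x_0=\sqrt\pi/2$ and

$$G(z)=\frac{e^{x_0z}\sigma_\Lambda(z-x_0)}{z^2-x_0^2}.$$

Its zero set $\Lambda'$ avoids the imaginary axis, and

$$|G(z)|e^{-|z|^2/2}\asymp\operatorname{dist}(z,\Lambda')(1+|z|)^{-2}. \tag{5}$$

We may assume $b=-a=(r/2)\mathbf e_1$. Both

$$v_1=g(\cdot-a)+g(\cdot-b)=2e^{-r^2/8}e^{-|x|^2/2}\cosh(rx_1/2),\qquad v_2=e^{-|x|^2/2}\prod_{j=1}^dG(x_j)$$

belong to the Gaussian space. Take $A=\varepsilon v_2/v_1$.

Let $f$ be feasible. The identity $v_1f_2=\varepsilon v_2f_1$ extends to $\mathbb C^d$. The zeros of $v_1$ are simple, and they form hyperplanes on which $v_2$ does not vanish identically. Hence $f=u\,(v_1,\varepsilon v_2)$ with $u$ entire.

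Apply (5) and Fubini's theorem to $f_2$. In each variable separately, for almost all values of the others, we get

$$\int_{\mathbb C}|u|^2\operatorname{dist}(z,\Lambda')^2(1+|z|)^{-4}<\infty.$$

The distance factor can be dropped: by subharmonicity, the integral of $|u|^2$ over a small disk around a point of $\Lambda'$ is controlled by its integral over a surrounding annulus. Integrating the Taylor series in polar coordinates then shows that $u$ is constant in that variable.

The feasible set is thus the line spanned by $(v_1,\varepsilon v_2)$, and $f^0=0$. Put $m=v_1(a)=v_1(b)>1$. The squared norm of $v_1$ is $2m$. As $\varepsilon\to0$, the first component of $f^y(b)$ therefore tends to $m^2/(2m+m^2)>1/3$. □

## 5 Discussion

Under the assumptions of Theorem 2, the distance beyond which a unit change of one label is guaranteed to have effect at most $\varepsilon$ is, as $\varepsilon\to0$,

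$$\frac{\log(1/\varepsilon)}{\sin(\pi/2k)}-\frac{d-1}2\log\log(1/\varepsilon)+O(1).$$

For the plain kernel, the leading term is $\log(1/\varepsilon)$. Convex constraints can thus lengthen the range by a factor close to $2k/\pi$ for large $k$, and no more. One linear constraint on two tasks already achieves this. A method that discards distant labels cannot choose its radius from the decay of the plain kernel alone.

We have worked on the whole of $\mathbb R^d$. We have not determined the exact rate for a single task, or the power of $r$ for operators other than the Matérn ones.

## Appendix 1

This appendix contains two lemmas on operators with slowly varying coefficients. Test functions $v$ are complex-valued and lie in $C_0^\infty(\mathbb R^d)$. All constants, and all thresholds for $R$, are independent of $a$ and $b$. The constants are also independent of $R$.

Put $h:=1/t_a+1/t_b\le2/R\le1$. Since $t_a$ is homogeneous of degree one in $(R,x-a)$, we have $|\partial^\beta t_a|\le C_\beta t_a^{1-|\beta|}$. Hence $|\partial^\beta h^s|\le C_{\beta,s}h^{s+|\beta|}$ for real $s$.

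Let $\mathscr S_s$ be the class of functions $m$, depending on $a,b,R$, that satisfy $|\partial^\beta m|\le C_\beta h^{s+|\beta|}$ for all $\beta$. Let $\mathscr D^j_s$ be the class of differential operators of order at most $j$ with coefficients in $\mathscr S_s$. The symbol of an operator is obtained by replacing $\partial$ with $i\xi$. The Leibniz rule gives the following facts.

(a) Each class is closed under adjoints, and both indices add under composition.

(b) If the indices of the factors of a product add up to $j$ and $s$, then reordering the factors changes the product by an element of $\mathscr D^j_{s+1}$. Indeed, every term of a commutator contains a differentiated coefficient.

(c) For operators with lower index $0$, symbols multiply under composition and are conjugated under adjoints, up to symbols with lower index $1$. Conjugation by a power of $h$ also changes such an operator only by one with lower index $1$.

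Write $\|v\|_{(s)}:=\|h^sv\|_{W^{k,2}}\asymp\sum_{|\beta|\le k}\|h^s\partial^\beta v\|$. Integration by parts gives

$$|\langle Dv,v\rangle|\le C\|v\|^2_{(s/2)}\qquad\text{for }D\in\mathscr D^{2k}_s. \tag{6}$$

The first lemma is a standard form of Gårding's inequality.

**Lemma 2.** *Suppose that the symbol of $P\in\mathscr D^{2k}_0$ has real part at least $c(1+|\xi|^2)^k$ for large $R$. Then $\operatorname{Re}\langle Pv,v\rangle\ge c'\|v\|^2_{W^{k,2}}$ for large $R$.*

*Proof.* Dilate a periodic partition $\sum\chi_j^2=1$ to the scale $R^{1/2}$. Let $P_j$ be $P$ with its coefficients frozen at a point of $\operatorname{supp}\chi_j$. On this support the coefficients vary by $O(R^{-1/2})$. All derivatives of positive order of the coefficients and of $\chi_j$ are also $O(R^{-1/2})$. Therefore

$$\langle Pv,v\rangle=\sum_j\langle P_j\chi_jv,\chi_jv\rangle+O(R^{-1/2})\|v\|^2_{W^{k,2}}.$$

Apply Plancherel's theorem to each term, and use $\sum_j\|\chi_jv\|^2_{W^{k,2}}=(1+O(R^{-1/2}))\|v\|^2_{W^{k,2}}$. □

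At the critical rate, the hypothesis of Lemma 2 fails. We use instead that a product of nonnegative operators is almost nonnegative, with an error smaller than the one given by (b) and (6) alone.

**Lemma 3.** *Let $D_1,\dots,D_k\in\mathscr D^1_0$ and $\Pi=D_1\cdots D_k$. For large $R$,*

$$\operatorname{Re}\langle D_1^*D_1\cdots D_k^*D_kv,v\rangle\ge\tfrac12\|\Pi v\|^2-C\|v\|^2_{(3/4)}.$$

*Proof.* In both $D_1^*D_1\cdots D_k^*D_k$ and $\Pi^*\Pi$, each $D_j^*$ stands to the left of $D_j$. So we can pass from one to the other by exchanges of adjacent factors with different indices.

Each exchange produces an error term in which those two factors are replaced by their commutator, an element of $\mathscr D^2_1$. The other $2k-2$ factors still include a member of every pair $\{D_j,D_j^*\}$. Choose one from each pair, and call their product $\tilde\Pi$. By (b), the error term equals $Q\tilde\Pi$ modulo $\mathscr D^{2k}_2$, with $Q\in\mathscr D^k_1$.

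By (6), the part in $\mathscr D^{2k}_2$ contributes at most $C\|v\|^2_{(3/4)}$. For the other part,

$$|\langle Q\tilde\Pi v,v\rangle|=|\langle h^{1/4}\tilde\Pi v,h^{-1/4}Q^*v\rangle|\le\|h^{1/4}\tilde\Pi v\|^2+C\|v\|^2_{(3/4)}.$$

The products $\tilde\Pi^*h^{1/2}\tilde\Pi$ and $\Pi^*h^{1/2}\Pi$ have the same factors, so they differ by an element of $\mathscr D^{2k}_{3/2}$. Hence

$$\|h^{1/4}\tilde\Pi v\|^2\le(2/R)^{1/2}\|\Pi v\|^2+C\|v\|^2_{(3/4)}.$$

The number of exchanges depends only on $k$, so the claim holds for large $R$. □

## Appendix 2

This appendix proves Theorem 2 (i). For $\epsilon\in\{0,1\}$, define

$$\sigma(t)=t+\tfrac{d-1}2\log t+4\epsilon t^{-1/4},\qquad p=\frac{\sigma(t_a)+\sigma(t_b)}2,\qquad q=\frac{\sigma(t_a)-\sigma(t_b)}2 .$$

We use $\epsilon=1$ here and $\epsilon=0$ in Appendix 3. The components of $\nabla p$ and $\nabla q$ lie in $\mathscr S_0$. For fixed $a,b$, the function $q$ is bounded.

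Let $V_a:=e^{\sigma(t_a)}(1-\Delta)e^{-\sigma(t_a)}$, define $V_b$ likewise, and put $V:=(V_a+V_b)/2$. Since $\sigma(t_a)=p+q$ and $\sigma(t_b)=p-q$,

$$V=1-|\nabla p|^2-|\nabla q|^2+\Delta p,\qquad\tfrac12(V_a-V_b)=\Delta q-2\nabla p\cdot\nabla q. \tag{7}$$

For $t=t_a$ we have $|\nabla t|^2=1-R^2/t^2$ and $\Delta t=(d-1)/t+R^2/t^3$. Hence

$$\begin{aligned}V_a&=\Big(1-\sigma'^2+\sigma''+\frac{d-1}t\sigma'\Big)+\frac{R^2}{t^2}\Big(\sigma'^2-\sigma''+\frac{\sigma'}t\Big)\\&=2\epsilon t^{-5/4}+O(t^{-2})+\frac{R^2}{t^2}\big(1+O(t^{-1})\big).\end{aligned} \tag{8}$$

The remainders are finite sums of powers of $t$, so they can be differentiated. For $\epsilon=1$ and large $R$, it follows that $ch^{5/4}\le V\le C$ and $|\partial^\beta V|\le C_\beta Vh^{|\beta|}$. In particular, $\sqrt V\in\mathscr S_0$.

**Lemma 4.** *Let $\epsilon=1$. There is $R=R(d,k)$ such that, for all $a,b$ and all $w\in\mathscr F$,*

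$$(w,e^{2\kappa q}w)_L\ge c\,\|h^{5/8}e^{\kappa q}w\|^2_{W^{k,2}}. \tag{9}$$

*Proof.* Let $T:=e^{\kappa q}(1-\Delta)e^{-\kappa q}$. Setting $v=e^{\kappa q}w$, working componentwise, and using density, it suffices to prove $\operatorname{Re}\langle T^kv,v\rangle\ge c\|v\|^2_{(5/8)}$ for test functions.

*Step 1: splitting $T$ into nonnegative operators.* We have $T=S+\kappa N$, where

$$S=1-\Delta-\kappa^2|\nabla q|^2,\qquad N=2\nabla q\cdot\nabla+\Delta q .$$

Define operators in $\mathscr D^1_0$ by

$$Z^\pm_0=\sqrt V,\qquad Z^\pm_j=\partial_j+\partial_jp\pm i\tau\,\partial_jq\quad(1\le j\le d).$$

Expanding, and then using (7) and $\kappa^2+\tau^2=1$, we get

$$X_\pm:=\sum_{j=0}^d(Z_j^\pm)^*Z_j^\pm=-\Delta\mp i\tau N+\tau^2|\nabla q|^2+|\nabla p|^2-\Delta p+V=S\mp i\tau N .$$

Consequently $2\tau T=e^{i\alpha}X_++e^{-i\alpha}X_-$.

*Step 2: taking the $k$-th power.* Let $W_m$ be the sum of all ordered products with $m$ factors $X_+$ and $k-m$ factors $X_-$. It is symmetric. Since $\cos((2m-k)\alpha)=\sin(m\pi/k)$,

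$$(2\tau)^k\operatorname{Re}\langle T^kv,v\rangle=\sum_{m=1}^{k-1}\sin\frac{m\pi}k\,\langle W_mv,v\rangle .$$

All these coefficients are positive. Expand each product in the operators $Z_j^\pm$, and apply Lemma 3 to every term. Of the resulting squares, keep those that come from $X_-X_+^{k-1}$ and $X_+X_-^{k-1}$. This gives

$$\operatorname{Re}\langle T^kv,v\rangle\ge c\sum_\pm\sum_{j_1,\dots,j_k=0}^d\|Z^\mp_{j_1}Z^\pm_{j_2}\cdots Z^\pm_{j_k}v\|^2-C\|v\|^2_{(3/4)}. \tag{10}$$

*Step 3: absorbing the error.* Let $D$ run over the products in (10), with the first factor replaced by $1$ when $j_1=0$. Since $h\le1$ and $V\ge ch^{5/4}$, the sum in (10) is at least

$$c\sum_D\|h^{5/8}Dv\|^2=c\,\langle Ph^{5/8}v,h^{5/8}v\rangle,\qquad P:=\sum_D(h^{5/8}Dh^{-5/8})^*(h^{5/8}Dh^{-5/8}).$$

By (c), up to an error $O(R^{-1})(1+|\xi|^2)^k$, the symbol of $P$ is

$$\sum_\pm\big(1+|\nabla p|^2+|\xi\mp\tau\nabla q|^2\big)\,m_\pm^{k-1},\qquad m_\pm:=V+|\nabla p|^2+|\xi\pm\tau\nabla q|^2 .$$

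The first factor is at least $c(1+|\xi|^2)$, because $\nabla q$ is bounded. By (7), for large $R$,

$$m_++m_-\ge2\tau^2(|\xi|^2+1+\Delta p)\ge\tau^2(1+|\xi|^2).$$

So Lemma 2 applies to $P$, and the sum in (10) is at least $c\|v\|^2_{(5/8)}$. Finally, $\|v\|^2_{(3/4)}\le CR^{-1/4}\|v\|^2_{(5/8)}$, so the error in (10) is absorbed for large $R$. □

From now on $R$ is fixed as in Lemma 4, and constants may depend on it.

*Proof of Theorem 2 (i).* Combine (9) with (2), taking $\theta=e^{2\kappa q}$. On $B(b,1)$ we have $h\asymp1$ and $q=q(b)+O(1)$, and the derivatives of $h$ and $q$ are bounded. Therefore

$$\|w\|_{W^{k,2}(B(b,1))}\le Ce^{-\kappa(q(b)-q(a))}|y-\tilde y| .$$

With $r=|a-b|$,

$$q(b)-q(a)=\sigma\big(\sqrt{R^2+r^2}\big)-\sigma(R)=r+\tfrac{d-1}2\log(1+r)+O(1).$$

This is the required bound. □

## Appendix 3

This appendix proves Theorem 2 (ii). Here $a,b$ are two auxiliary points at distance $r\ge10M$, where $M\ge1$ is a large constant. The example and the point of evaluation will lie near them. Constants are independent of $r$, and also of $M$ until it is fixed in Step 3.

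Take $\epsilon=0$, and impose (3) with $\vartheta=\tau q$. The derivatives of $\vartheta$ of positive order are bounded uniformly in $r$.

For real $F\in L^2$, the unique solution $u\in W^{k,2}$ of $L_\vartheta u=F$ is $\mathscr KF:=\int K(\cdot,x)F(x)\,dx$. It satisfies

$$\|\mathscr KF\|\le\|F\|,\qquad\|h^{5/8}e^{\kappa q}\mathscr KF\|\le C\|h^{-5/8}e^{\kappa q}F\| . \tag{11}$$

The first bound holds because $L\ge1$. For the second, apply (9) to $w=e^{-i\vartheta}u$, for which $(w,\theta w)_L=\int\theta Fu$. Then use the Cauchy–Schwarz inequality and the fact that the two versions of $q$ differ by at most $2$.

*Step 1: an approximate solution.* Put

$$U:=r^{(d-1)/4}e^{r/2-p},\qquad u_0:=e^{-\kappa q}U,\qquad\delta:=h|\nabla p|+h^2 .$$

We claim that

$$|L_\vartheta u_0|\le C\delta\,u_0. \tag{12}$$

Let $z=\kappa+i\tau$, so that $1-z^2=2\tau e^{-i\alpha}$. The function $e^{-i\vartheta}u_0$ is a positive multiple of $e^\Phi$, where $\Phi=-p-zq$. By (7),

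$$\mu:=e^{-\Phi}(1-\Delta)e^\Phi=2\tau e^{-i\alpha}|\nabla q|^2+V+\tfrac z2(V_a-V_b).$$

Since $\epsilon=0$ and $R$ is fixed, (8) shows that $V_a$, $V_b$, and all their derivatives are $O(h^2)$. Moreover $|\nabla q|^2=1-|\nabla p|^2+\Delta p-V$. It follows that every derivative of $\mu$ of positive order is $O(\delta)$.

For any smooth function $m$,

$$(1-\Delta)(me^\Phi)=(\mu m-2\nabla m\cdot\nabla\Phi-\Delta m)e^\Phi .$$

The functions $\mu$ and $\nabla\Phi$ are bounded, with bounded derivatives. By induction, $(1-\Delta)^je^\Phi=(\mu^j+m_j)e^\Phi$, where $m_j$ and all its derivatives are $O(\delta)$. Thus $L_\vartheta u_0=u_0\operatorname{Re}(\mu^k+m_k)$. Because $k\alpha=\pi/2$,

$$\mu^k=-i(2\tau|\nabla q|^2)^k+O(h^2).$$

The leading term is imaginary, which proves (12).

*Step 2: the size of the residual.* Write

$$\varrho=|x-a|,\qquad\varrho'=|x-b|,\qquad\gamma=\varrho+\varrho'-r\ge0 .$$

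Let $\mathbf e_a$, $\mathbf e_b$, $\mathbf e$ be the unit vectors along $x-a$, $x-b$, $b-a$. For $\varrho,\varrho'\ge1$,

$$U^2\asymp e^{-\gamma}\Big(\frac r{\varrho\varrho'}\Big)^{(d-1)/2}. \tag{13}$$

Suppose that $1\le\varrho\le\varrho'$. Then $r\le2\varrho'$, $h\asymp1/\varrho$, and $2\nabla p=\mathbf e_a+\mathbf e_b+O(1/\varrho)$. The law of cosines gives

$$|\mathbf e_a+\mathbf e_b|^2=\frac{(\varrho+\varrho')^2-r^2}{\varrho\varrho'}\le\frac{4\gamma}\varrho .$$

Hence $\delta^2\le C\varrho^{-3}(1+\gamma)$, and so

$$\delta^2U^2\le C\varrho^{-3-(d-1)/2}e^{-\gamma/2}.$$

Since $\varrho'\ge(b-x)\cdot\mathbf e$, we have $\gamma\ge\varrho(1-\mathbf e_a\cdot\mathbf e)$. The integral of $e^{-\gamma/2}$ over the sphere $|x-a|=\varrho$ is therefore at most $C\varrho^{(d-1)/2}$. The region $\varrho'\le\varrho$ is symmetric. We conclude that

$$\int_{\varrho,\varrho'\ge M}h^{-5/4}\delta^2U^2\,dx\le C\int_M^\infty\varrho^{5/4-3}\,d\varrho\le CM^{-3/4}. \tag{14}$$

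*Step 3: isolating a source near $a$.* Choose a smooth $\chi$ with values in $[0,1]$ and uniformly bounded derivatives, which vanishes within distance $M$ of $\{a,b\}$ and equals $1$ beyond distance $M+1$. Then

$$L_\vartheta(\chi u_0)=\chi L_\vartheta u_0+F_a+F_b,$$

where $F_a$ and $F_b$ are supported in the shells $\Sigma_a=\{M\le\varrho\le M+1\}$ and $\Sigma_b=\{M\le\varrho'\le M+1\}$. The derivatives of $u_0$ are $O(u_0)$, and $U\le C$ on the shells by (13). Thus $|F_a|,|F_b|\le Ce^{-\kappa q}$.

The function $\chi u_0$ decays exponentially together with its derivatives, so

$$\chi u_0=\mathscr K(\chi L_\vartheta u_0)+\mathscr KF_a+\mathscr KF_b. \tag{15}$$

We compare these terms in the seminorm $|u|_\Omega:=\|h^{5/8}e^{\kappa q}u\|_{L^2(\Omega)}$, where

$$\Omega=\{b-s\mathbf e+x':\ 3M\le s\le4M,\ x'\perp\mathbf e,\ |x'|\le\sqrt M\}.$$

On $\Omega$ we have $\chi=1$, $\gamma\le1$, $h\asymp1/M$, and $U^2\asymp M^{-(d-1)/2}$. The volume of $\Omega$ has order $M^{(d+1)/2}$. Hence

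$$|\chi u_0|_\Omega\ge cM^{-1/8}.$$

By (11), (12), and (14),

$$|\mathscr K(\chi L_\vartheta u_0)|_\Omega\le CM^{-3/8}.$$

Finally, the definition of $q$ gives

$$2q\le\sigma(r)-6M+C\ \text{ on }\Omega,\qquad2q\ge\sigma(r)-2M-\tfrac{d-1}2\log M-C\ \text{ on }\Sigma_b .$$

The first bound in (11) then yields

$$|\mathscr KF_b|_\Omega\le\Big(\sup_\Omega e^{\kappa q}\Big)\|F_b\|\le CM^de^{-2\kappa M}.$$

By (15), we can now fix $M=M(d,k)$ so large that $|\mathscr KF_a|_\Omega\ge c>0$ for all $r\ge10M$.

*Step 4: conclusion.* With $M$ fixed, $\Omega$ and $\Sigma_a$ have bounded volume. Also $2q=\sigma(r)+O(1)$ on $\Omega$, and $2q=-\sigma(r)+O(1)$ on $\Sigma_a$. Therefore

$$c\le|\mathscr KF_a|_\Omega\le Ce^{\kappa\sigma(r)}\sup_{b'\in\Omega,\ a'\in\Sigma_a}|K(b',a')| .$$

So there are points $a',b'$ with $|a'-b'|\ge r-6M$ and $|K(b',a')|\ge cE(r)$. Place the example at $a'$. By (4), a unit label gives $|f^y(b')-f^0(b')|\ge cE(r)$.

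Given any $r_0\ge0$, take $r=r_0+10M$. Then $|a'-b'|\ge r_0$ and $E(r)\asymp E(r_0)$. This proves Theorem 2 (ii). □
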